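\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Rot}{\operatorname{Rot}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Robust Global Observers for Linear Observed Systems on Groups: Undecidability and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear observed system on a group of $d_y\times d_y$ matrices has a locally stable invariant filter under an intrinsic rank condition. For embeddable systems, Liu and Shen obtained a globally exponentially stable (GES) observer under the stronger condition that a structure matrix has rank $d_y$, provided that a nonconvex reconstruction problem is solved. We show that no algorithmic test closes the gap between these conditions. Errors are measured in their extrinsic metric, and an observer is called robust if it is GES with a finite gain from measurement noise, uniformly over the group. We construct one commutative group and a family of observable driftless systems on it, of rank $d_y-1$ and differing in a single landmark coordinate, for which the existence of a robust observer is undecidable. Next, unless $\mathrm{P}=\mathrm{NP}$, there is no polynomial-time design of digital GES observers with polynomial settling time at rank $d_y-1$, even when a well-conditioned reconstruction is known to exist. On compact tori at rank $d_y-2$, such a design with polynomial noise gain would solve the learning with errors problem. Two-frame systems avoid these obstructions: for them the intrinsic condition already gives a robust observer.
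\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{inear} observed systems carry linear estimation theory over to groups \cite{LoS}. Their drift generates automorphisms, their outputs are group actions, and they include the standard models of attitude estimation and inertial navigation \cite{TFG}. Locally the analogy with linear systems is very close. The invariant error evolves independently of the trajectory, and the invariant extended Kalman filter (InEKF) is locally stable under Kalman-type conditions \cite{InEKF}. For constant drift and landmarks, the observability requirement is a rank test on the Lie algebra, called the \emph{intrinsic} condition.

Global convergence has mostly been treated as a topological problem \cite{BB}. It has been obtained by allowing jumps \cite{WT}, or by working in an ambient vector space \cite{Chang,vGM}. The second approach must deal with systems that are observable on the group but not in the ambient space \cite{vGM}. Liu and Shen \cite{LS} developed it for a general class of matrix groups. They embed the system in a linear time-varying one, estimate the embedded state, and return to the group by least squares. Under a boundedness assumption on the input flow, their observer is globally exponentially stable (GES) if an \emph{extrinsic} rank condition holds and the least-squares problem is solved globally. The extrinsic condition implies the intrinsic one, but not conversely.

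Two questions separate this result from a global counterpart of Kalman's theory. Is there an exact test, lying between the two rank conditions, for the existence of a global observer? When an observer exists, is there a general design that avoids global optimization? We answer the first question negatively for observers that tolerate measurement noise, and the second negatively unless $\mathrm{P}=\mathrm{NP}$. Both obstructions appear when the extrinsic rank drops by one, without drift or bias, and on groups with trivial topology.

Many control problems are known to be hard or undecidable \cite{BT}, including state reconstruction under sparse sensor attacks \cite{Mao}. The closest results concern group orbits. Membership in a semigroup of matrix exponentials is undecidable in general, but decidable for commuting generators \cite{OPSW}. Orbit closure containment can express polynomial equations \cite{BILPS}. For torus actions on $\mathbb{C}^n$, the distance between two orbits is NP-hard to approximate within a factor $n^{c/\log\log n}$ \cite{BDMWW}. None of these results directly constrains an observer. An observer knows that its data come from a true state, it need not minimize anything, and it has to succeed only on observable systems. Our reductions must therefore produce systems whose output maps are provably well conditioned on the whole group. This is the main technical task.

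The results, all in the extrinsic metric of \cite{LS}, are as follows.
\begin{itemize}
\item For observable driftless systems on one fixed commutative group, it is undecidable whether a GES observer with finite noise gain exists. It is also undecidable whether the constant-gain embedding-based observer, with exact optimization and no noise, is GES (Theorem~\ref{th:undec}).
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time design of digital GES observers with polynomial settling time covers the systems of rank deficiency one, even those whose output map has a $9$-Lipschitz inverse. For one fixed system, any polynomial-time digital GES observer decides quadratic residuosity (Theorem~\ref{th:hard}).
\item On groups of rotations, deficiency one is handled by a singular value decomposition. At deficiency two, an efficient design with polynomial noise gain would solve learning with errors (Theorem~\ref{th:lwe}).
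\item For two-frame systems the gap closes, and the intrinsic condition suffices (Proposition~\ref{prop:tfg}).
\end{itemize}

Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:examples} explains the mechanism on small examples. Section~\ref{sec:margin} reduces the existence problem to the positivity of a margin. Sections~\ref{sec:undec} and~\ref{sec:hard} treat undecidability and complexity. Section~\ref{sec:app} turns to rotation groups and two-frame systems. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The symbol $\|\cdot\|$ stands for the Euclidean or Frobenius norm, $e_j$ for a coordinate vector, $\sigma_j(\cdot)$ for the $j$-th largest singular value, and $(\cdot)^\dagger$ for the pseudoinverse. The planar rotation by $\alpha$ is $\Rot(\alpha)$. A group $G$ is a nontrivial connected closed subgroup of $\GL(d_y,\R)$ with Lie algebra $\mathfrak g$. Its closure in $\R^{d_y\times d_y}$ is $\bar G$.

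\subsection{Embeddable Systems and Rank Conditions}

The Type-1 systems of \cite{LS} are
\[
\dot\chi=\tilde A\chi-\chi\tilde A+\chi U_t,\qquad y^{(i)}=\chi^{-1}d^{(i)},\quad 1\le i\le M,
\]
where $\chi\in G$, $U_t\in\mathfrak g$, and the constant matrix $\tilde A$ satisfies $[\tilde A,\mathfrak g]\subset\mathfrak g$. Inputs are measurable and obey a fixed known bound. Put $X=\chi^{-1}$, $S_u=U_t-\tilde A$ and $D_{\rm o}=[d^{(1)},\dots,d^{(M)}]$. With bounded measurable noise $N_t$, the system becomes
\begin{equation}\label{eq:sys}
\dot X=-S_uX-X\tilde A,\qquad Y=XD_{\rm o}+N_t .
\end{equation}
The extrinsic error is $\|\hat X-X\|$. The system is \emph{driftless} if $\tilde A=0$.

Let $n_A$ be the degree of the minimal polynomial of $\tilde A$, and define the structure matrix
\[
D=[D_{\rm o},\tilde AD_{\rm o},\dots,\tilde A^{n_A-1}D_{\rm o}].
\]
It has the same range as the matrix used in \cite{LS}, and equals $D_{\rm o}$ in the driftless case. The extrinsic condition is $\rank D=d_y$. The intrinsic condition is that $AD\ne0$ for every nonzero $A\in\mathfrak g$; see \cite[proof of Th.~3]{LS}. We call the system \emph{observable} if the intrinsic condition holds and $X\mapsto XD$ is injective on $G$.

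\subsection{Observers}

An observer is any causal map that sends an initial guess $\hat X_0\in G$ and the signals $U,Y$ to estimates $\hat X_t\in\R^{d_y\times d_y}$. It may have jumps and unlimited memory. It is \emph{robust} if there are $c,\lambda,\gamma>0$ such that
\begin{equation}\label{eq:robust}
\|\hat X_t-X_t\|\le ce^{-\lambda t}\|\hat X_0-X_0\|+\gamma\sup_{\tau\le t}\|N_\tau\|
\end{equation}
for all initial conditions, inputs and noises. It is \emph{GES} if \eqref{eq:robust} holds when $N=0$.

\subsection{Digital Observers}\label{sec:digital}

A driftless system $\Sigma$ is described by a rational basis of $\mathfrak g$ and a rational matrix $D$, of total bit length $|\Sigma|$. Our lower bounds use only $U=0$, $\hat X_0=I$ and constant $Y$, so we impose requirements only in that case.

A \emph{digital observer} is a deterministic Turing machine that receives an integer time $t$ and returns a rational matrix $\hat X_t$. For any $j$, at a cost of $j$ steps, it may ask for the entries of $Y$ rounded to multiples of $2^{-j}$ with errors smaller than $2^{-j}$. It is \emph{robust} if
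\begin{equation}\label{eq:digital}
\|\hat X_t-X\|\le ce^{-\lambda t}(1+\|X\|)+\gamma\|Y-XD\|
\end{equation}
for all $X\in G$, all $Y$ and all admissible roundings. It is \emph{GES} if this holds for $Y=XD$. The factor $1+\|X\|$ leaves room for rounding the estimate. The observer is \emph{polynomial-time} if its running time is polynomial in $t+\log(2+\|Y\|)$.

An \emph{efficient design} for a class of systems is one machine that also receives $\Sigma$ and acts as such an observer for each $\Sigma$ in the class. Its running time must be polynomial in $|\Sigma|$ as well. The quantities $1/\lambda$, $\log c$ and, for a robust design, $\log\gamma$ must be bounded by a polynomial in $|\Sigma|$. Thus the settling time is polynomial, while overshoot and noise gain may be exponential.

\section{Introductory Examples}\label{sec:examples}

\subsection{Two Choices of Landmarks}

Consider driftless systems on the group of matrices
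\[
X(z)=\begin{bmatrix}1&2z&z^2\\0&1&z\\0&0&1\end{bmatrix},\qquad z\in\R .
\]
Both $D=[e_1,e_2]$ and $D=[e_1,e_3]$ give observable systems of rank $d_y-1$. For the first, $X(z)$ and $X(z+1)$ have outputs at distance $2$, although the states are arbitrarily far apart. No finite noise gain is possible. For the second, $\|X-X'\|\le\sqrt5\,\|(X-X')D\|$ for all pairs of states. Neither rank test distinguishes the two cases.

\subsection{Polynomials and Integers in a Commutative Group}

The matrix $X(z)$ displays the derivative of $z^2$ along with $z^2$ itself, so it reveals $z$. This information fades at large scale:
\[
r^{-2}X(r\xi)\to\xi^2e_1e_3^\top\qquad(r\to\infty).
\]
In the limit the output is $\xi^2$, and the sign of $\xi$ is lost. The same scaling works for any homogeneous polynomial.

Rotations supply integers, as the sine function does in \cite{Rich}. The quantities $w-x$, $\cos x$ and $\sin x$ determine $w$ modulo $2\pi$. Hence points $(w^+,0)$ and $(0,w^-)$ can produce the same data only if all coordinates of $w^+$ and $w^-$ lie in $2\pi\Z$. By placing $w^+$ and $w^-$ on two algebraic varieties, we will make an ambiguity at large scale equivalent to the solvability of two Diophantine equations.

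\section{The Observability Margin}\label{sec:margin}

Define
\begin{equation}\label{eq:margin}
\mu=\inf_{X,X'\in G,\ X\ne X'}\frac{\|(X-X')D\|}{\|X-X'\|}.
\end{equation}
The extrinsic condition implies $\mu>0$, and $\mu>0$ implies observability.

We use the observer of \cite{LS} with a constant gain in place of the Riccati gain. Let $\Gamma$ be the block companion matrix with $\tilde AD=D\Gamma$, and let $E=[I_M,0,\dots,0]^\top$. Then $Z=XD$ satisfies $\dot Z=-S_uZ-Z\Gamma$ and $Y=ZE+N_t$. The \emph{embedding-based observer} is
\begin{align}
\dot{\hat Z}&=-S_u\hat Z-\hat Z\Gamma+(Y-\hat ZE)K,\quad \hat Z_0=\hat X_0D,\label{eq:filter}\\
\hat X_t&\in\operatorname*{arg\,min}_{X'\in\bar G}\|\hat Z_t-X'D\|.\label{eq:ls}
\end{align}
Let $\bar s$ bound $\|S_u\|$ and fix $\lambda>0$. Since $(\Gamma,E)$ is controllable, we can choose $K$ so that all eigenvalues of $\Gamma+EK$ have real part greater than $\bar s+\lambda$. For driftless systems $\Gamma=0$ and $E=I$, and we take $K=lI$ with $l>\bar s+\lambda$.

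\begin{theorem}\label{th:margin}
If $\mu>0$, the minimum in \eqref{eq:ls} is attained and the embedding-based observer is robust. If a driftless system has a robust observer with gain $\gamma$, then $\mu\ge1/\gamma$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:margin}.\end{proof}

This theorem is preparatory. Its first half follows the argument of \cite[Th.~2]{LS}, and its second half is the usual necessity of incremental detectability \cite{SW}.

\section{Undecidability of Observer Existence}\label{sec:undec}

Let $Q_+(a,v)$ and $Q_-(a,v)$ be integer polynomials of degree at most four in $a=(a_1,\dots,a_m)$, $m\ge1$, and $v=(v_1,\dots,v_n)$. Define
\[
\cS_\pm=\{a\in\Z^m: Q_\pm(a,v)=0\text{ for some }v\in\Z^n\}.
\]
Let $q$ be the largest of $1$ and the sums of the absolute values of the coefficients of $Q_+$ and of $Q_-$.

\subsection{An Auxiliary Nonlinear Output}

Put $p=1+m+n$ and index vectors in $\R^p$ from $0$. Let $\tilde Q_\pm$ be the homogenization of $Q_\pm$ to degree four, so that $\tilde Q_\pm(1,a,v)=Q_\pm(a,v)$. Introduce
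\[
\xi=(b,\tau_1,\tau_2,w)\in\R^{3+2p},\quad w=(w^+,w^-),\quad x\in\R^{2p},
\]
and let $s=(s_0,\dots,s_m)$ with $s_j=w_j^++w_j^-$. Define the vectors
\begin{align}
g(\xi)=\big(&b^2-1,\ (1-b)w^+,\ (1+b)w^-,\ \tilde Q_+(w^+),\notag\\
&\tilde Q_-(w^-),\ (s_0-6)^2+\tau_1^2-1\big),\label{eq:g}\\
f(\xi,x)=\big(&1,\ \|\xi\|^2,\ s,\ g,\ bg,\ w-x,\ \cos x,\ \sin x\big),\label{eq:f}
\end{align}
with the trigonometric functions applied componentwise, and
\[
F=\|f\|^4f,\qquad H=(H_0,H_1)=(bs_0,bs_1).
\]

We regard $F$ as measured and $H$ as hidden. Where $g\ne0$, the pair $(g,bg)$ reveals $b$. Where $g=0$, the sign $b=\pm1$ selects one of the two equations. The last entry of $g$ singles out $2\pi$ among its integer multiples while keeping all coefficients rational. The weight $\|f\|^4$ makes the next estimate uniform in the size of a solution.

\begin{lemma}\label{lem:key}
Take points $(\xi,x)$, $(\xi',x')$ and numbers $\rho,\rho'>0$. With primes denoting evaluation at the second point, put
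\[
\Delta=\|\rho F-\rho'F'\|,\qquad (h_0,h_1)=\rho H-\rho'H'.
\]
Then at least one of the following holds:
\begin{enumerate}
\item $|h_0|\le4000q\Delta$;
\item $|h_1-a_1h_0|\le|h_0|/2$ for some $a\in\cS_+\cap\cS_-$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

\subsection{Realization as a Linear Observed System}

Let $\theta=(z_0,z,x,\eta)\in\R\times\R^{3+2p}\times\R^{2p}\times\R^2$, where $\eta=(\eta_0,\eta_1)$, and define
\begin{equation}\label{eq:Phi}
\Phi(\theta)=z_0^{26}F(z/z_0,x),\qquad \ell(\theta)=\eta-z_0^{24}H(z).
\end{equation}
Since $F$ has degree at most $25$ in $\xi$, the function $\Phi$ is a homogeneous polynomial of degree $26$ in $(z_0,z)$. Let $\cV$ be the span of the components of $z_0,z,x,\Phi,\ell$ and of all their partial derivatives. This space is finite dimensional. Choose a basis among these spanning functions and let $A_j$ be the matrix of $\partial/\partial\theta_j$. The $A_j$ commute, and
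\[
T(\theta)=\exp\Big(\sum\nolimits_j\theta_jA_j\Big)
\]
represents translation by $\theta$ on $\cV$.

Each $\varphi\in\cV$ is a linear function of $T(\theta)$, because $\varphi(\theta)$ is the value at $0$ of the translate of $\varphi$. Let the integer $C_1\ge1$ bound the norm of the resulting linear map $T(\theta)\mapsto(\Phi(\theta),\ell(\theta))$, and put $\kappa=1/(4001qC_1)$. For $\varepsilon>0$ define
\begin{equation}\label{eq:group}
\mathcal X(\varepsilon,\theta)=\varepsilon\,\diag\left(T(\theta),
\begin{bmatrix}1&\kappa\eta_0&\kappa\eta_1\\0&1&0\\0&0&1\end{bmatrix}\right).
\end{equation}
These matrices form a commutative group $G$. Let $G_1$ be the subgroup $\varepsilon=1$. The entry $\varepsilon\kappa\eta_0$, in position $(d_y-2,d_y-1)$, is called the \emph{hidden entry}. For $k\in\Z$, let $\Sigma_k$ be the driftless system on $G$ with landmarks
\begin{equation}\label{eq:Dk}
D_k=[e_1,\dots,e_{d_y-2},\ e_{d_y}-ke_{d_y-1}].
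\end{equation}
Thus $\rank D_k=d_y-1$, and the group does not depend on $k$.

\begin{theorem}\label{th:encode}
The number $\kappa$ and rational bases of the Lie algebras of $G$ and $G_1$ are computable from $Q_\pm$ in polynomial time. Moreover:
\begin{enumerate}
\item $G$ is closed in $\GL(d_y,\R)$ and isomorphic to a vector group, $G_1$ is closed in $\R^{d_y\times d_y}$, and every $\Sigma_k$ is observable.
\item If no $a\in\cS_+\cap\cS_-$ has $a_1=k$, then $\Sigma_k$ has margin $\mu\ge(3+|k|)^{-2}$.
\item Let $a\in\Z^m$ with $a_1=k$, and let $\beta$ be a positive integer. From $Q_\pm,a,\beta$ one can compute in polynomial time an integer $C_2$ and a matrix $Y_*$, whose entries are rational polynomials in $\pi$, with the following property. For either sign, if $Q_\pm(a,v)=0$ for some $v\in\Z^n$ with $\|v\|\le\beta$, there is a curve $X^\pm(r)\in G$, $r>0$, that is polynomial in $1/r$, has hidden entry $\pm2\pi\kappa$, and satisfies $r^{26}X^\pm(r)\in G_1$. Its limit $X^\pm_*$ as $r\to\infty$ obeys
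\begin{gather*}
X_*^\pm D_k=Y_*,\qquad \|X_*^\pm\|\le C_2,\\
\|X^\pm(r)-X_*^\pm\|\le C_2/r\quad(r\ge1).
\end{gather*}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:encode}.\end{proof}

The output $Y_*$ can be written down without solving either equation. The hidden entry of a state that produces it tells which equation is solvable.

\subsection{The Main Result}

We use the Davis--Putnam--Robinson--Matiyasevich theorem in the following form \cite{Mat}. For every recursively enumerable set $\cS\subset\mathbb N$, there is an integer polynomial $Q$ of degree at most four such that $k\in\mathbb N$ belongs to $\cS$ exactly when $Q(k,v)=0$ for some $v\in\Z^n$.

\begin{theorem}\label{th:undec}
For every recursively enumerable $\cS\subset\mathbb N$ there is a commutative matrix group $G$, with a rational Lie algebra basis, such that all driftless systems $\Sigma_k$ with landmarks \eqref{eq:Dk} are observable and the following are equivalent for $k\in\mathbb N$:
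\begin{enumerate}
\item $k\notin\cS$;
\item $\Sigma_k$ has a robust observer;
\item the embedding-based observer for $\Sigma_k$ is well defined and GES.
\end{enumerate}
The equivalence of (1) and (2) also holds on a subgroup $G_1$ that is closed in $\R^{d_y\times d_y}$. Taking $\cS$ to be the halting set, properties (2) and (3) are undecidable on one fixed group.
\end{theorem}
\begin{proof}See Appendix~\ref{app:undec}.\end{proof}

The complement of the halting set is not recursively enumerable. Hence every sufficient condition that an algorithm can verify, including a search for Lyapunov certificates, misses infinitely many $\Sigma_k$ that have robust observers.

\begin{remark}
The theorem concerns bounds that are uniform over the whole group. On a compact subset of $G$, an observable output map has a Lipschitz inverse. Also, each $\Sigma_k$ can be inverted exactly from noise-free data of infinite precision, so robustness cannot be dropped from (2). The statement for $G_1$ shows that the result persists when the extrinsic metric is complete. For groups given as semialgebraic sets, the sentence $\mu>0$ is decidable by Tarski's theorem.
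\end{remark}

\section{Complexity of Observer Design}\label{sec:hard}

If $\rank D=d_y$ and the estimate may leave the group, then \eqref{eq:ls} can be replaced by $\hat X=\hat ZD^\dagger$. For driftless systems this is an efficient robust design. We now remove a single column.

Let $\mathcal C$ be the class of driftless systems on commutative groups for which $D$ consists of $d_y-1$ distinct coordinate vectors and $\mu\ge1/9$. Let $\mathcal C_1$ be the subclass whose groups are closed in $\R^{d_y\times d_y}$. All these systems have robust observers by Theorem~\ref{th:margin}.

A Blum integer is a product of two distinct primes congruent to $3$ modulo $4$. The \emph{quadratic residuosity problem} asks whether a given residue of Jacobi symbol $1$ is a square modulo a given Blum integer. Its hardness is a standard cryptographic assumption \cite{GM}.

\begin{theorem}\label{th:hard}
In the model of Section~\ref{sec:digital}:
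\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, there is no efficient GES design for $\mathcal C$ and no efficient robust design for $\mathcal C_1$.
\item There is one system in $\mathcal C$ for which any polynomial-time digital GES observer yields a polynomial-time algorithm for quadratic residuosity. The same holds for robust observers and one system in $\mathcal C_1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

The noise-free statements use the fact that outputs are read to finite absolute precision. The robust statements do not depend on this convention, because their proofs can supply an exact rational measurement.

If the estimate must lie on the group, as in \cite{LS}, reconstruction is hard even for $D=I$.

\begin{corollary}\label{cor:opt}
Fix a polynomial $P$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves the following problem. The input is a commutative group $G$, closed in $\R^{d_y\times d_y}$ and given by a rational Lie algebra basis of bit length $B$, a rational matrix $\hat Z$, and an integer $j$ in unary. The output is a matrix within $2^{-j}$ of some $\hat X\in G$ with
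\[
\|\hat Z-\hat X\|\le2^{P(B)}\Big(1+\min_{X\in G}\|\hat Z-X\|\Big).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\section{Application to Rotation Groups and Two-Frame Systems}\label{sec:app}

\subsection{Groups of Rotations}

The preceding constructions use noncompactness. For compact groups the existence problem is simple.

\begin{proposition}\label{prop:so}
Let $G\subset\SO(d_y)$. Then $\mu>0$ if and only if the system is observable. Moreover, $\mu\ge\sigma_{d_y-1}(D)/\sqrt2$.
\end{proposition}
\begin{proof}
An injective immersion of a compact manifold is bi-Lipschitz, which gives the first claim. For the second, put $W=I-X^\top X'$. The real normal form of a rotation shows that the nonzero singular values of $W$ have even multiplicity. Thus $\|Wu\|^2\le\|W\|^2/2$ for every unit vector $u$. For a suitable $u$ we have $DD^\top\succeq\sigma_{d_y-1}^2(I-uu^\top)$, so $\|WD\|^2\ge\sigma_{d_y-1}^2\|W\|^2/2$.
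\end{proof}

The bound applies to $\SO(d_y)$ itself. At rank $d_y-1$ one may therefore minimize \eqref{eq:ls} over $\SO(d_y)$, by one singular value decomposition \cite{Ume}, and obtain a robust observer. The next theorem shows what happens one rank lower.

In the decision version of \emph{learning with errors} (LWE), one receives pairs $(a_i,\beta_i)\in\Z_q^n\times\Z_q$ with independent uniform $a_i$; here $q$ denotes a prime modulus. One must distinguish independent uniform $\beta_i$ from $\beta_i=a_i^\top s+\epsilon_i$, where $s$ is fixed and the $\epsilon_i$ are independent rounded centered Gaussians of variance $n$. For $q$ polynomial in $n$, an efficient distinguisher gives an efficient quantum algorithm that approximates the length of a shortest vector in every lattice within a polynomial factor \cite[Th.~1.1 and Sec.~4]{Regev}.

\begin{theorem}\label{th:lwe}
Consider driftless systems on tori $G\subset\SO(d_y)$ with $D=[e_1,\dots,e_{d_y-2}]$ and $\mu\ge1/2$. Suppose that they have an efficient robust design with $\gamma$ polynomial in $|\Sigma|$. Then, for some constant $C$, decision LWE with prime $q\in[n^C,2n^C]$ is solvable in polynomial time.
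\end{theorem}
\begin{proof}See Appendix~\ref{app:lwe}.\end{proof}

The proof recasts the dual cryptosystem of \cite{GPV}. The system is a public key, the noisy output is a ciphertext, and the observer decrypts.

\subsection{Two-Frame Systems}

As a matrix group, a two-frame group \cite{TFG,LS} consists of all matrices $\left[\begin{smallmatrix}R&W\\0&I\end{smallmatrix}\right]$ with $R\in\SO(d)$ and $W\in\R^{d\times(d_y-d)}$. Split $D$ into its first $d$ rows $\bar D$ and its remaining rows $\underline D$.

\begin{proposition}\label{prop:tfg}
For a system \eqref{eq:sys} on a two-frame group, the following are equivalent: (1) the intrinsic condition holds; (2) $\underline D$ has full row rank and $\rank D\ge d_y-1$; (3) $\mu>0$.
\end{proposition}
\begin{proof}
Condition (1) says that $\Omega\bar D+V\underline D=0$, with $\Omega$ skew-symmetric, forces $\Omega=0$ and $V=0$. Taking $\Omega=0$ shows that $\underline D$ has full row rank. Put $\Pi=I-\underline D^\dagger\underline D$, so that $\rank(\bar D\Pi)=\rank D-(d_y-d)$. If this rank is at most $d-2$, some skew $\Omega\ne0$ annihilates $\bar D\Pi$, and $V=-\Omega\bar D\underline D^\dagger$ contradicts (1). Hence (1) implies (2).

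Assume (2), and put $\Xi=(R-R')\bar D+(W-W')\underline D$. Since $\Xi\Pi=(R-R')\bar D\Pi$, Proposition~\ref{prop:so} bounds $\|R-R'\|$ by a constant times $\|\Xi\|$. The same is then true of $W-W'=(\Xi-(R-R')\bar D)\underline D^\dagger$. This gives (3), which always implies (1).
\end{proof}

For these systems the embedding-based observer is therefore robust under the InEKF rank condition, with the closed-form reconstruction of \cite[Lemma~3]{LS} and no artificial landmarks.

\section{Conclusion}

For general linear observed systems and the extrinsic metric, the existence of a robust global observer is undecidable one rank below the extrinsic condition. Efficient design at that rank is impossible unless $\mathrm P=\mathrm{NP}$, even when the margin is bounded below. These are worst-case results. The groups in the proofs are very large, and no attempt was made to reduce their size. Global methods that go beyond the extrinsic condition need additional structure, such as that of two-frame groups. It remains open which other families of groups admit efficient designs at every positive margin.

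\appendices

\section{Proof of Theorem~\ref{th:margin}}\label{app:margin}

Put $\tilde Z=\hat Z-XD$ and $\Gamma_K=\Gamma+EK$. Then $\dot{\tilde Z}=-S_u\tilde Z-\tilde Z\Gamma_K+N_tK$. If $\Psi$ is the transition matrix of $-S_u$, then
\[
\tilde Z_t=\Psi(t,0)\tilde Z_0e^{-\Gamma_Kt}+\int_0^t\Psi(t,\tau)N_\tau Ke^{-\Gamma_K(t-\tau)}d\tau .
\]
The spectral norm of $\Psi(t,\tau)$ is at most $e^{\bar s(t-\tau)}$. By the choice of $K$,
\[
\|\tilde Z_t\|\le c_1e^{-\lambda t}\|\hat X_0-X_0\|+c_2\sup_{\tau\le t}\|N_\tau\|
\]
for some constants $c_1,c_2$. The inequality $\mu\|X-X'\|\le\|(X-X')D\|$ extends to $\bar G$. For $\mu>0$ the cost in \eqref{eq:ls} is thus coercive on a closed set and has a minimizer. Since the true state is a competitor,
\[
\mu\|\hat X-X\|\le\|\hat XD-\hat Z\|+\|\hat Z-XD\|\le2\|\tilde Z\|.
\]
This proves \eqref{eq:robust}.

Conversely, let $\tilde A=0$ and $U=0$. The constant signal $Y=(X+X')D/2$ is a measurement of both $X$ and $X'$, with noise of norm $\|(X-X')D\|/2$. Apply \eqref{eq:robust} to both states with the same initial guess and let $t\to\infty$. The triangle inequality gives $\|X-X'\|\le\gamma\|(X-X')D\|$. \qed

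\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Both conclusions are invariant under exchanging the two points. Assume $\|f\|\ge\|f'\|$, and put $\omega=\|f-f'\|$ and $L=\|f\|^{1/2}$. By \eqref{eq:f}, we have $\|f'\|\ge1$ and $1,\|\xi\|,\|\xi'\|\le L$. Also $|H_0|\le\|\xi\|^2\le\|f\|$ and $|H_0'|\le\|f'\|$.

\emph{Step 1: removing the scale.} The first components of $\rho F$ and $\rho'F'$ are $y=\rho\|f\|^4$ and $y'=\rho'\|f'\|^4$. Therefore
\[
y(f-f')=(\rho F-\rho'F')-(y-y')f',
\]
and $y\omega\le2\|f'\|\Delta$. Since $\|f'\|\le\|f\|+\omega\le2\|f\|\max(1,\omega)$,
\begin{equation}\label{eq:scale}
\rho\|f\|^3\min(1,\omega)\le4\Delta .
\end{equation}
This argument did not use the ordering, so \eqref{eq:scale} also holds with $\rho',f'$ in place of $\rho,f$. If $\omega\ge1$, then $|h_0|\le\rho\|f\|+\rho'\|f'\|\le8\Delta$, and (1) holds.

Assume from now on that $\omega<1$. Comparing first components again,
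\[
|\rho-\rho'|\,\|f'\|^4\le\Delta+4\rho\|f\|^3\omega\le17\Delta .
\]
Write $h_0=\rho(H_0-H_0')+(\rho-\rho')H_0'$. As $|s_0|\le2L$ and $|s_0-s_0'|\le\omega$,
\[
|h_0|\le\rho\,(2L|b-b'|+L\omega)+17\Delta .
\]
If $|b-b'|\le400qL^4\omega$, then $L^5\le\|f\|^3$ and \eqref{eq:scale} give $|h_0|\le(3204q+17)\Delta$, and (1) holds.

\emph{Step 2: opposite branches.} It remains to consider
\begin{equation}\label{eq:far}
|b-b'|>400qL^4\omega .
\end{equation}
Put $\delta=1/(200qL^3)$. Since $|b-b'|\le2L$, we have $\omega<\delta$. The identity
\[
(b-b')g=(bg-b'g')-b'(g-g')
\]
gives $\|g\|\le2L\omega/|b-b'|\le\delta$. Likewise $\|g'\|\le\delta$. In particular $|b|,|b'|\ge1/2$. If $b$ and $b'$ had the same sign, then $|b-b'|\le|b^2-b'^2|\le\omega$, contrary to \eqref{eq:far}.

The ordering of $\|f\|$ and $\|f'\|$ is no longer needed. Keeping the value of $L$, we may exchange the points so that $b>0>b'$. Then \eqref{eq:g} gives $\|w^-\|\le\delta$ and $\|w'^+\|\le\delta$.

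\emph{Step 3: rounding to integer solutions.} The trigonometric entries of $f$ show that each $x_j-x_j'$ is within $\pi\omega/2\le2\delta$ of $2\pi\Z$. The entries $w-x$ then place each $w_j-w_j'$ within $3\delta$ of $2\pi\Z$. Hence there are $\nu^\pm\in\Z^p$ with
\[
\|w^+-2\pi\nu^+\|_\infty\le4\delta,\qquad\|w'^--2\pi\nu^-\|_\infty\le4\delta .
\]
For $0\le j\le m$ it follows that
\begin{equation}\label{eq:s}
|s_j-2\pi\nu_j^+|\le5\delta,\qquad|s_j'-2\pi\nu_j^-|\le5\delta .
\end{equation}
Since $|s_j-s_j'|\le\delta$ and $11\delta<2\pi$, we obtain $\nu_j^+=\nu_j^-$ for these $j$. The last entry of $g$ gives $|s_0-6|<2$, which forces $\nu_0^\pm=1$. Thus $\nu^\pm=(1,a,v^\pm)$ with a common $a\in\Z^m$.

On the cube $[-2L,2L]^p$, the gradient of $\tilde Q_+$ has $1$-norm at most $32qL^3$. Therefore
\[
(2\pi)^4|Q_+(a,v^+)|=|\tilde Q_+(2\pi\nu^+)|\le\delta+128qL^3\delta<1 .
\]
The integer $Q_+(a,v^+)$ must vanish. In the same way $Q_-(a,v^-)=0$, so $a\in\cS_+\cap\cS_-$.

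\emph{Step 4: the hidden difference.} We have $|a_1|\le L$, so \eqref{eq:s} gives $|s_1-a_1s_0|\le10L\delta\le s_0/2$. The same holds for $s'$. Finally,
\[
(h_0,h_1)=\rho|b|\,(s_0,s_1)+\rho'|b'|\,(s_0',s_1')
\]
is a positive combination of these two vectors, which proves (2). \qed

\section{Proof of Theorem~\ref{th:encode}}\label{app:encode}

\emph{Effectivity.} Since $\cos^2x_j+\sin^2x_j=1$, the function $\|f\|^2$ is a polynomial. Hence $\cV$ lies in the space $\mathcal P$ spanned by the monomials in $\theta$ of degree at most $31$, each multiplied by $1$, by one $\cos x_j$, or by one $\sin x_j$. This space has polynomial dimension and is closed under differentiation.

Start with a maximal independent set of components of $z_0,z,x,\Phi,\ell$. Repeatedly adjoin a partial derivative of a current element if it is not in the current span. After at most $\dim\mathcal P$ additions this yields a basis $(\varphi_i)$ of $\cV$. A differentiation multiplies the sum of the absolute values of the coefficients by at most $32$, so all coefficients are integers of polynomial length. Rational linear algebra gives the $A_j$, a bound $C_1$, and $\kappa$ in polynomial time.

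The functions in $\cV$ are entire, so Taylor's formula gives
\begin{equation}\label{eq:translate}
\varphi_j(\theta'+\theta)=\sum\nolimits_iT_{ij}(\theta)\varphi_i(\theta').
\end{equation}
Evaluate \eqref{eq:translate} at $\dim\cV$ points $\theta'$ for which the matrix of values $\varphi_i(\theta')$ is invertible. This shows that $T_{ij}$ is a combination of translates of $\varphi_j$, so $T_{ij}\in\cV$. Expanding the left side of \eqref{eq:translate} by the binomial and addition formulas, and using Gaussian elimination, expresses each $T_{ij}$ in the basis $(\varphi_i)$ with rational coefficients in polynomial time.

\emph{Proof of (1).} The first $d_y-2$ columns of \eqref{eq:group} contain $\varepsilon$ and $\varepsilon T(\theta)$. The quantities $z_0,z,x,\ell$ are linear in $T(\theta)$, and $\eta=\ell+z_0^{24}H(z)$. So $\theta$ is a polynomial function of $T(\theta)$, and $(\varepsilon,\theta)\mapsto\mathcal X(\varepsilon,\theta)D_k$ has a smooth left inverse. This proves observability, and shows that $(\log\varepsilon,\theta)$ identifies $G$ with a vector group. If a sequence in $G$ has an invertible limit, then $\varepsilon$ has a positive limit and $\theta$ converges. For a sequence in $G_1$, the parameter $\theta$ converges whenever the matrices do. Both closedness claims follow.

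\emph{Proof of (2).} Take $X=\mathcal X(\varepsilon,\theta)$ and $X'=\mathcal X(\varepsilon',\theta')$. By continuity we may assume $z_0,z_0'\ne0$. Put
\begin{gather*}
\Delta_0=\|(X-X')D_k\|,\qquad (u_0,u_1)=\varepsilon\eta-\varepsilon'\eta',\\
\Delta_T=\|\varepsilon T(\theta)-\varepsilon'T(\theta')\|\le\Delta_0 .
\end{gather*}
Apply Lemma~\ref{lem:key} with $\xi=z/z_0$ and $\rho=\varepsilon z_0^{26}$, and their primed versions. By \eqref{eq:Phi}, $\varepsilon\Phi=\rho F$ and $\varepsilon\eta=\rho H+\varepsilon\ell$. Hence
\[
\Delta\le C_1\Delta_T,\qquad|u_j-h_j|\le C_1\Delta_T\quad(j=0,1).
\]
The last landmark gives $\kappa|u_1-ku_0|\le\Delta_0$.

In case (1) of the lemma, the choice of $\kappa$ yields
\begin{equation}\label{eq:case1}
\kappa|u_0|\le\Delta_T .
\end{equation}
In case (2), the hypothesis gives $|a_1-k|\ge1$, so $|h_0|\le2|h_1-kh_0|$. Then
\[
|u_0|\le2|u_1-ku_0|+(3+2|k|)C_1\Delta_0 .
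\]
In both cases $\kappa|u_0|\le(3+|k|)\Delta_0$, and consequently $\kappa|u_1|\le(1+3|k|+k^2)\Delta_0$. The other entries of $X-X'$ are its first block and three copies of $\varepsilon-\varepsilon'$. Together they have norm at most $2\Delta_0$. Adding these bounds gives $\|X-X'\|\le(3+|k|)^2\Delta_0$.

\emph{Proof of (3).} Given a solution $v$ for one of the signs, set
\[
b=\pm1,\quad w^\pm=2\pi(1,a,v),\quad w^\mp=0,\quad x=w,
\]
and $\tau_1=(1-(2\pi-6)^2)^{1/2}$. Then $g=0$. Since $4\pi^2+2<42$, we can choose $\tau_2$ so that $\|\xi\|^2$ equals $\Lambda:=42(1+\|a\|^2+\beta^2)$. At this point $H=\pm2\pi(1,k)$, and $f$ equals
\[
f_*=\big(1,\ \Lambda,\ 2\pi(1,a),\ 0,\ 0,\ 0,\ (1,\dots,1),\ 0\big).
\]
The vector $f_*$ depends neither on $v$ nor on the sign. Define
\[
\theta(r)=(r,\ r\xi,\ x,\ r^{26}H(\xi)),\quad X^\pm(r)=\mathcal X(r^{-26},\theta(r)).
\]
The hidden entry is $\pm2\pi\kappa$, and $r^{26}X^\pm(r)\in G_1$.

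For each basis function $\varphi$, the quantity $r^{-26}\varphi(\theta(r))$ is a polynomial in $1/r$. Its constant term is found as follows.
\begin{itemize}
\item The components of $\ell$ vanish at $\theta(r)$.
\item The components of $z_0,z,x$, their derivatives, the derivatives of $\ell$, and the derivatives of $\Phi$ that involve $z_0$ or $z$ are independent of $\eta$ and have degree less than $26$ in $(z_0,z)$. Their constant term is zero.
\item A component of $\partial_x^\alpha\Phi$, with $\alpha=0$ allowed, gives the corresponding component of $\partial_x^\alpha F(\xi,x)$. By \eqref{eq:f}, $\partial f/\partial x_j=J_jf$ for a constant integer matrix $J_j$. So $\partial_x^\alpha F$ is a polynomial of degree five in $f$, computable by the chain rule, and its value is determined by $f_*$.
\end{itemize}
Thus $X^\pm(r)$ is polynomial in $1/r$, and the first block $T_*$ of its limit is computable from $f_*$ in polynomial time. The last block of the limit has first row $\pm2\pi\kappa(0,1,k)$ and is otherwise zero, so it contributes nothing to $X_*^\pm D_k$. We may therefore take $Y_*=\diag(T_*,0)D_k$.

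Finally, $\|x\|\le\|\xi\|=\Lambda^{1/2}$, all degrees are bounded, and all rational coefficients have polynomial length. This gives a computable integer $C_2$ of polynomial length that bounds the sum of the norms of the coefficients of $X^\pm(r)$. \qed

\section{Proof of Theorem~\ref{th:undec}}\label{app:undec}

Apply Theorem~\ref{th:encode} with $m=1$, $Q_+=Q$ and $Q_-=0$. For $k\in\mathbb N$, we have $k\in\cS_+\cap\cS_-$ exactly when $k\in\cS$. If $k\notin\cS$, the margin is positive on $G$, and hence on $G_1$. Theorem~\ref{th:margin} gives (2) and (3).

Let $k\in\cS$. For large $\beta$ both curves $X^\pm(r)$ exist. Their hidden entries differ by $4\pi\kappa$, while $(X^+(r)-X^-(r))D_k\to0$. So the margin on $G$ is zero. Multiplying both curves by $r^{26}$ does not change the ratio in \eqref{eq:margin}, so the margin on $G_1$ is also zero. By Theorem~\ref{th:margin}, (2) fails on both groups.

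It remains to refute (3). Write $X^-(r)=X_*^-+r^{-1}X_1+O(r^{-2})$. Take $U=0$ and $N=0$, fix $t>0$, and put $\phi=e^{-lt}$. Let the true state be $X^+(r^2)$ and the initial guess be $X^-(\phi r)$. As $r\to\infty$, \eqref{eq:filter} gives
\begin{align*}
\hat Z_t&=(1-\phi)X^+(r^2)D_k+\phi X^-(\phi r)D_k\\
&=Y_*+r^{-1}X_1D_k+O(r^{-2})\\
&=X^-(r)D_k+O(r^{-2}).
\end{align*}
Hence any minimizer satisfies $\hat X_tD_k=X^-(r)D_k+O(r^{-2})$.

Consider any element $\mathcal X(\varepsilon,\theta)$ of $G$ whose output satisfies this estimate. Write $b(z)$ and $s_0(z)$ for the linear forms $b$ and $s_0$ evaluated at $z$. The functions
\[
\psi_1=z_0^{24}s_0(z),\qquad\psi_2=z_0^{24}b(z)
\]
are partial derivatives of $-\ell_0$, where $\ell=(\ell_0,\ell_1)$. So $\varepsilon\psi_1$, $\varepsilon\psi_2$ and $\varepsilon\ell_0$ are linear functions of the output. At $X^-(r)$ they equal $2\pi/r$, $-1/r$ and $0$. For large $r$ our element therefore has $\psi_1>0>\psi_2$, which implies $z_0^{24}H_0(z)<0$. It follows that
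\[
\varepsilon\eta_0<\varepsilon\ell_0=O(r^{-2}).
\]
By approximation, the hidden entry of $\hat X_t\in\bar G$ is also bounded above by $O(r^{-2})$.

The true hidden entry is $2\pi\kappa$. Thus the error at time $t$ is at least $2\pi\kappa-o(1)$, while the initial error tends to $\|X_*^+-X_*^-\|$. GES would imply
\[
2\pi\kappa\le ce^{-\lambda t}\|X_*^+-X_*^-\|
\]
for every $t>0$, which is impossible. \qed

\section{Proofs of Theorem~\ref{th:hard} and Corollary~\ref{cor:opt}}\label{app:hard}

We use $k=a_1=0$. If $\cS_+\cap\cS_-=\emptyset$, Theorem~\ref{th:encode} shows that $\Sigma_0\in\mathcal C$ and that its restriction to $G_1$ belongs to $\mathcal C_1$.

\emph{An observer identifies the solvable equation.} Suppose that $\cS_+\cap\cS_-=\emptyset$ and that one of the equations $Q_\pm(a,v)=0$ has a solution with $\|v\|\le\beta$. Compute $Y_*$ and $C_2$, and choose a polynomially bounded $t$ with
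\[
ce^{-\lambda t}(1+2C_2)\le\kappa .
\]

For a GES observer on $G$, simulate the machine for the number of steps allowed when $\|Y\|\le2C_2$. Answer each request with a rounding of $Y_*$ whose entrywise error is at most $\frac34 2^{-j}$. There are finitely many requests, so for large $r$ every answer is also admissible for the exact output $X^\pm(r)D_0$. The machine must therefore halt, and by \eqref{eq:digital} its estimate is within $\kappa$ of $X^\pm(r)$. The sign of its hidden entry identifies the solvable equation.

For a robust observer on $G_1$, choose an integer $r\ge\max(1,\gamma C_2/\kappa)$ of polynomial length and supply $Y=r^{26}Y_*$. This is a measurement of the state $r^{26}X^\pm(r)$ with noise at most $C_2r^{25}$. By \eqref{eq:digital} the error is at most $2\kappa r^{26}$, whereas the hidden entry is $\pm2\pi\kappa r^{26}$. The sign is again correct. It remains correct if $Y$ is replaced by a rational matrix within $\kappa/\gamma$ of it.

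\emph{Proof of Theorem~\ref{th:hard}(1).} We use the self-reduction argument of \cite{ESY}. Deciding whether an integer linear system $Av=y$ has a solution in $\{0,1\}^n$ is NP-complete \cite{Karp}. Let
\begin{gather*}
Q=\|Av-y\|^2+\sum\nolimits_i(v_i^2-v_i)^2,\\
Q_+=Q+(v_1-1)^2,\qquad Q_-=Q+v_1^2,
\end{gather*}
with $m=1$ and $\beta=n$. Run the above procedure under its polynomial time limit, and choose a sign arbitrarily if it returns none.

If exactly one of $Q_\pm$ has an integer zero, the procedure selects it. If both do, either choice preserves solvability. Replace $Q$ by the selected polynomial and repeat with $v_2,\dots,v_n$. If the original instance is solvable, the final assignment solves it. Checking that assignment decides the instance in polynomial time.

\emph{Proof of Theorem~\ref{th:hard}(2).} Take $m=3$ and $n=10$. Let $Q_\pm$ be the sum of the squares of the differences between the two sides of
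\begin{gather*}
a_2=(4v_1+3)v_2,\qquad v_1=v_3^2+v_4^2+v_5^2+v_6^2,\\
a_3v_7=1+a_2v_8,\qquad v_9^2=\pm a_3+a_2v_{10}.
\end{gather*}
The first two equations imply that some prime congruent to $3$ modulo $4$ divides $a_2$. By the third, this prime does not divide $a_3$. Since $-1$ is not a square modulo such a prime, the fourth equation cannot be solvable for both signs. Hence $\cS_+\cap\cS_-=\emptyset$. The polynomials are fixed, so they define one system in $\mathcal C$ and one in $\mathcal C_1$.

Now let $a_2$ be a Blum integer, and let $0<a_3<a_2$ have Jacobi symbol $1$. One of $\pm a_3$ is a square modulo $a_2$. By Lagrange's four-square theorem, the corresponding equations have a solution with all $|v_i|\le a_2$. The procedure with $\beta=4a_2$ decides which sign occurs, in time polynomial in $\log a_2$.

\emph{Proof of Corollary~\ref{cor:opt}.} It suffices to identify the solvable equation again. The group of matrices $T(\theta)$ is closed in its matrix space, because $\theta$ is a polynomial function of $T(\theta)$. Give the algorithm this group and an integer rounding $\hat Z$ of $r^{26}T_*$. Comparison with $T(\theta(r))$ shows that it approximates some $T(\hat\theta)$ with
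\[
\|T(\hat\theta)-T(\theta(r))\|\le C_3r^{25},
\]
where $C_3$ is computable, has polynomial length, and does not depend on $r\ge1$. When $\cS_+\cap\cS_-=\emptyset$, inequality \eqref{eq:case1} holds for all pairs. Therefore $\kappa|\hat\eta_0\mp2\pi r^{26}|\le C_3r^{25}$. For $r=\lceil C_3/\kappa\rceil$ we get $\pm\hat\eta_0>5$. Finally, $\hat\eta_0$ is an explicit polynomial of degree at most $26$ in the entries of $T(\hat\theta)$. A polynomial number of digits determines it to within $1$, and hence determines its sign. \qed

\section{Proof of Theorem~\ref{th:lwe}}\label{app:lwe}

The notation in this proof is that of the LWE problem. Put $m=n^2$ and $J=m+nm^2$. Take samples $(a_i,\beta_i)$ for $0\le i\le m$, and represent $a_i$ in $\{0,\dots,q-1\}^n$. For $1\le j\le n$ set $a_{m+j}=qe_j$ and $\beta_{m+j}=0$. For $\theta\in\R^n$ define
\begin{align*}
B(\theta)&=\diag\big(\Rot(a_1^\top\theta),\dots,\Rot(a_{m+n}^\top\theta)\big),\\
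X(\theta)&=\diag\big(I_J\otimes B(\theta),\ \Rot(a_0^\top\theta)\big).
\end{align*}
These matrices form a torus in $\SO(d_y)$, and $D$ measures every block except the last. For fixed $C$ and large $n$, we have $|\Sigma|\le n^{c_0}$ with $c_0$ independent of $C$.

\emph{The margin.} As $\mathcal I$ ranges over the subsets of $\{1,\dots,m\}$, the vectors $\sum_{i\in\mathcal I}a_i-a_0$ are uniform and pairwise independent modulo $q$. By Chebyshev's inequality, one of them vanishes with probability at least $1-q^n2^{-m}=1-o(1)$. In that event
\[
a_0=\sum\nolimits_{i=1}^{m+n}\nu_ia_i
\]
over $\Z$, with $\nu_i\in\{0,1\}$ for $i\le m$ and $|\nu_i|\le m$ otherwise. Thus $\|\nu\|^2\le J$. Telescoping products of rotations gives
\begin{align*}
\|\Rot(a_0^\top\theta)-I\|&\le\sum\nolimits_i|\nu_i|\,\|\Rot(a_i^\top\theta)-I\|\\
&\le\sqrt J\,\|B(\theta)-I\|=\|(X(\theta)-I)D\|.
\end{align*}
By orthogonal invariance, $\mu\ge1/\sqrt2$. The reduction does not need to know $\nu$.

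\emph{The distinguisher.} Form $Y$ by placing $\Rot(2\pi\beta_i/q)$ in every copy of the $i$-th measured block. Run the design, under its time limit, at a polynomially bounded time for which the first term of \eqref{eq:digital} is at most $1/n$. Accept if the last $2\times2$ block of the estimate is within $1/10$ of $\Rot(2\pi\beta_0/q)$, with the distance evaluated to accuracy $1/100$.

For LWE samples, all $|\epsilon_i|\le n$ with probability $1-o(1)$. Then $Y$ is a measurement of $X(2\pi s/q)$ with noise at most $2\pi n\sqrt{2Jm}/q$. The gain $\gamma$ is bounded by a power of $n$ that does not depend on $C$. For large enough $C$, the estimation error is therefore $o(1)$. The true last block is within $O(n/q)$ of $\Rot(2\pi\beta_0/q)$, so the test accepts with probability $1-o(1)$.

For uniform samples, $\beta_0$ is independent of everything given to the observer. The accepted angles $2\pi\beta_0/q$ lie in an arc of length at most $1/2$. So the test accepts with probability at most $1/(4\pi)+1/q$. Repetition with fresh samples distinguishes the two distributions with high probability. \qed

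\end{document}
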